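\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\P{\mathbf P}
\def\E{\mathbf E}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\bd{\beta^{\dag}}
\def\Ad{A^{\dag}}
\def\Ab{\bar A}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{SNAP beyond the square-root barrier: finite-step sign consistency
at optimal sparsity on incoherent designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Jiao, Lu, Shi and Yang proved that their pathwise semismooth Newton
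algorithm, SNAP, finds the signs of a $T$-sparse regression vector in finitely
many steps if the $n\times p$ design has coherence $\nu\le 1/(4T)$. For $p\ge2n$
this confines $T$ to order $\sqrt n$. We prove that the same iteration, with one
Newton step per knot, succeeds up to $T$ of order $n$ on deterministic incoherent
tight frames. The support is random, and the coefficients are independent and
symmetric, with laws that are smooth near the knots. The usual restriction
$n/\log p$ applies only to the number of coefficients of comparable magnitude.
For log-uniform magnitudes with dynamic range $R\in[2,p]$, SNAP recovers order
$n\log R/\log p$ signs in $O(\log R)$ steps. When $T$ is polynomially smaller
than $p$ and the smallest magnitude is at the noise threshold, no method can
improve this order. One further step gives the oracle estimator under a minimum
signal condition with the constant of the orthogonal design. We also improve the
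original theorem under its own hypotheses.
\end{abstract}

\noindent\textbf{MR Subject Classification} 62F12, 62J05, 62J07

\section{Introduction}

This paper studies how many variables a pathwise Newton method can select in
the model
\begin{equation}\label{model}
y=X\bd+\eta .
\end{equation}
The design $X\in\R^{n\times p}$ is fixed, $p\ge n$, and its columns have length
$\sqrt n$. The vector $\bd$ has support $\Ad$ of size $T\ge1$, and
$\eta\sim N(0,\sigma^2I_n)$. Write $\nu=\max_{i\ne j}|X_i'X_j|/n$ for the mutual
coherence and $\la_u=\sigma\sqrt{2\log(p)/n}$ for the universal threshold.

The algorithm SNAP of \citet{snap} applies semismooth Newton steps to the KKT
equations of the LASSO along a geometric sequence of penalties. Their main
statistical result, Theorem~4.1, assumes $T\nu\le1/4$ and
$|\bd|_{\min}\ge78\la_u$, and allows $K\ge T$ steps at each knot. It concludes
that, with high probability, the output has the signs of $\bd$ and sup-norm
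error below $\frac{23}6\la_u$. Since $\nu\ge(2n)^{-1/2}$ when $p\ge2n$, that
theorem covers only $T\le\sqrt{n/8}$.

\subsection{Contributions}

Our main result, Theorem~\ref{main}, removes this barrier for generic
coefficients. Let $T_*$ bound the number of coefficients whose magnitudes lie on
one scale of the path. On a tight frame with polynomially small coherence, we
replace $T\nu\le1/4$ by
\[
T\le cn\qquad\text{and}\qquad T_*\le cn/\log p .
\]
The algorithm is deterministic, takes one step per knot and never activates a
null variable. The sup-norm bound along the path requires no lower bound on
$|\bd|_{\min}$. For the final estimator, the signal strength $78\la_u$ is reduced
essentially to $\la_u+\sigma\sqrt{2\log(T)/n}$, and the error
$\frac{23}6\la_u$ essentially to $\sigma\sqrt{2\log(T)/n}$.
Corollary~\ref{opt} gives a matching information-theoretic bound on the sparsity.

The difficulty is that every active set is a discontinuous function of the
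random signs, and there are too many candidate sets for a union bound. We deform
the magnitudes near the knots so that the deformed magnitudes determine all the
active sets. Given the deformed magnitudes, the interference between variables is
linear in the signs, and the signs form a high-temperature spin system. This gives
sub-Gaussian bounds with no loss in the logarithm. A separate martingale argument
shows that a tight frame stays incoherent after order $n$ random columns have
been regressed out.

Theorem~\ref{main} assumes a random signal, which the original theorem does not.
For fixed signals, Theorem~\ref{worst} weakens the coherence condition to
$(2T-1)\nu<1$, again with one step per knot. Under the original hypotheses it
lowers the constants $78$ and $23/6$ to $8.5$ and $3/2$.

\subsection{Related work}

Primal dual active set methods with continuation were analysed by \citet{fjl}
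for the noiseless $\ell_1$ problem and by \citet{jjl15} for the $\ell_0$ problem.
They require coherence of order $1/T$, or a restricted isometry constant of order
$T^{-1/2}$. Under a restricted isometry constant of order one, oracle properties
of thresholding algorithms were obtained by \citet{ndaoud} and \citet{zhang}.
That assumption forces $n\gtrsim T\log(p/T)$, and coherence certifies it only
for $T\lesssim\sqrt n$. \citet{chen} give fast sup-norm recovery from about
$T\log p$ random measurements.

For deterministic designs and random signals, the reference results are those of
\citet{tropp} and \citet{cp}. In the latter the exact LASSO minimizer is sign
consistent if $\nu\lesssim1/\log p$, $T\lesssim np/(\|X\|^2\log p)$ and
$|\bd|_{\min}>8\la_u$. This never allows more than order $n/\log p$ variables.
One-step thresholding \citep{bajwa} needs, in addition, a restriction on the
dynamic range. The closest analysis of an iterative method is that of
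\citet{schnass} for orthogonal matching pursuit with decaying coefficients. In
our notation it requires the product $TT_*\nu^2$ to be small. Confining the
active sets between level sets of $|\bd|$ is an idea that we take from that paper
and from \citet{jjl15} and \citet{snap}. That unequal magnitudes help successive
decoding is known for Gaussian designs with a known power profile
\citep{frg,jb}.

\subsection{Notation}

Put $x_j=X_j/\sqrt n$, $\Sigma=X'X/n$, $H=\Sigma-I$ and $F=XX'/p$. Then
$\|F\|\ge1$, and $X$ is a tight frame when $F=I$. The symbol $\|\cdot\|$ denotes
the Euclidean norm of a vector and the operator norm of a matrix, and $\circ$ is
the entrywise product. For an index set $A$, $D_A$ is the diagonal projection on
the coordinates in $A$, and $P_A^\perp$ is the projection on the orthogonal
complement of $\{x_j:j\in A\}$. The partial Gram matrix is
$\Sigma^A=X'P_A^\perp X/n$. Finally, $|\bd|_{\min}=\min_{j\in\Ad}|\bd_j|$.

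\subsection{Organization}

Section~2 recalls the algorithm. Section~3 states the results, and Section~4
relates them to other methods. Section~5 describes their limitations. The
appendices contain the tools that we quote and all the proofs.

\section{A general description of SNAP}

Fix $\gamma\in(0,1)$ and knots $\la_t=\la_0\gamma^t>0$ for $0\le t\le N$. The
LASSO conditions at penalty $\la$ say that $\beta$ is obtained by soft
thresholding the vector $z=\beta+X'(y-X\beta)/n$ at $\la$. A Newton step guesses
the support and signs from the current $z$ and solves the resulting linear
equations. SNAP also reduces the shrinkage by a shift $\bar\la_t$. We write
$\theta_t=\la_t-\bar\la_t\in[0,\la_t]$ for the shrinkage that remains.

\medskip\noindent\textbf{Algorithm 1} (SNAP with one step at every knot).
Start from $\beta^0=0$ and $z^0=X'y/n$. For $t=1,\dots,N$, compute
\begin{align}
A_t&=\{j:|z_j^{t-1}|>\la_t\},\label{act}\\
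\beta^t_{A_t}&=\Sigma_{A_tA_t}^{-1}\bigl(X_{A_t}'y/n-\theta_t\sgn z^{t-1}_{A_t}\bigr),
\qquad \beta^t_{A_t^c}=0,\label{newton}\\
z^t&=\beta^t+X'(y-X\beta^t)/n.\label{dual}
\end{align}

This is the setting $K=1$ of the experiments in \citet{snap}, with the linear
system solved at every knot. We also admit the endpoint $\theta_t=0$, at which
the step is that of \citet{jjl15}. Knots above $\|X'y/n\|_\infty$ leave the
iterate at zero, so a conservative $\la_0$ costs no computation.

\section{Error bounds and finite-step sign consistency}

\subsection{Generic coefficients}

Let the knots and shifts be nonrandom, with $1\le N\le p$. Fix
$0<\omega\le(1-\gamma)/2$ and $\Lambda,\Theta,T_*\ge1$. The \emph{bands} are the
disjoint intervals
\[
I_t=\bigl((1-\omega)\la_t,(1+\omega)\la_t\bigr),\qquad 1\le t\le N.
\]
The \emph{layers} of the support are
\begin{align*}
S_t&=\{j:(1+\omega)\la_{t+1}\le|\bd_j|<(1+\omega)\la_t\},\qquad 0\le t<N,\\
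S_N&=\{j:0<|\bd_j|<(1+\omega)\la_N\}.
\end{align*}
A coefficient with magnitude in $I_t$ belongs to $S_t$. Let $\mathcal S$ be the
event that $\|\bd\|_\infty\le\la_0$ and $\max_t|S_t|\le T_*$. The assumptions
below involve constants $c$ and $C_1$, which are specified in the theorem.

\begin{itemize}
\item[(A1)] The design satisfies $T\le cn$, $\|F\|T_*\log p\le cn$ and
\[
\bar\nu:=\Bigl(\nu+\frac Tn\|F-I\|\Bigr)p^{C_1\|F\|T/n}\le\frac c{\log p}.
\]
\item[(A2)] The nonzero coefficients are $\bd_{\pi(i)}=\xi_i$, $1\le i\le T$.
Here $\pi$ is a uniformly random injection into $\{1,\dots,p\}$, the $\xi_i$ are
nonzero and symmetric, and $\pi,\xi_1,\dots,\xi_T$ are independent. On each band
$I_t$, the law of each $\xi_i$ either vanishes or has a density $e^{-V}$ with
$V\in C^4(I_t)$ and $\la_t^l|V^{(l)}|\le\Lambda$ for $1\le l\le4$.
\item[(A3)] The noise $\eta\sim N(0,\sigma^2I_n)$, with $\sigma\ge0$, is
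independent of $(\pi,\xi)$.
\end{itemize}

\begin{theorem}\label{main}
There are an absolute constant $C_1$, a constant $C_0=C_0(\gamma,\omega,\Lambda)$
and, for each $\eps\in(0,1)$, a constant
$c=c(\gamma,\omega,\Lambda,\Theta,\eps)>0$ with the following property. Assume
(A1)--(A3) and
\begin{equation}\label{tuning}
\la_N\ge C_0\la_u,\qquad \sum_{t=1}^N(t+1)\theta_t^2/\la_t^2\le\Theta^2 .
\end{equation}
\begin{itemize}
\item[(a)] With probability at least $\P(\mathcal S)-C_1/p$, Algorithm~1 is well
defined and, for all $1\le t\le N$,
\begin{gather*}
\{j:|\bd_j|\ge(1+\omega)\la_t\}\subseteq A_t\subseteq\{j:|\bd_j|>(1-\omega)\la_t\},\\
\|\beta^t-\bd\|_\infty\le(1+\omega)\la_t .
\end{gather*}
In particular, $\sgn\beta^N=\sgn\bd$ if $|\bd|_{\min}>(1+\omega)\la_N$.
\item[(b)] Let $\alpha\in(0,1)$ and $r_k=\sigma\sqrt{2\log(k/\alpha)/n}$. Take one
more step, with threshold $\la_{N+1}=r_p+\eps\la_N$ and $\theta_{N+1}=0$. With
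probability at least $\P(\mathcal S)-C_1/p-3\alpha$, the condition
\[
|\bd|_{\min}>r_p+(1+\eps)r_T+2\eps\la_N
\]
implies that $\beta^{N+1}$ is the least squares estimator on $\Ad$, and
\[
\sgn\beta^{N+1}=\sgn\bd,\qquad \|\beta^{N+1}-\bd\|_\infty\le(1+\eps)r_T .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Assumption (A1) contains two regimes. First, it holds with $T_*=T$ under the
design conditions of \citet{cp}, namely $\nu\le c'/\log p$ and
$T\le c'n/(\|F\|\log p)$ for a small $c'$. Second, let $\nu\le p^{-\kappa}$ and
$\|F-I\|\le p^{-\kappa}$ for a fixed $\kappa>0$. For large $p$, it then holds
whenever $T\le c'n$ and $T_*\le c'n/\log p$. Unions of mutually unbiased
orthogonal bases are deterministic examples. Gaussian designs with normalized
columns are examples with high probability when $p=n^b$ for a fixed $b>1$.
\end{remark}

\begin{remark}
Assumption (A2) does not restrict the magnitudes outside the bands, so atoms and
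endpoints are allowed there. Student laws of any scale satisfy it for every grid,
with $\Lambda$ depending only on the degrees of freedom. In \eqref{tuning}, a
constant shrinkage $\theta_t=\theta\le\la_N/\sqrt{N+1}$ is admissible with
$\Theta^2=1/(1-\gamma^2)$. Arbitrary shifts, including $\bar\la_t=0$, are
admissible with $\Theta=N+1$.
\end{remark}

\begin{remark}
The constant $C_0$ does not depend on $\eps$. With $\la_N=C_0\la_u$, the signal
condition in (b) is therefore within an arbitrarily small relative error of
$r_p+r_T$. To first order, as $T\to\infty$ and $T/p\to0$, this is the exact
recovery threshold for orthogonal designs \citep{bnst}.
\end{remark}

The next result concerns the log-uniform law, which \citet{snap} use in their
simulations with $R=10$.

\begin{corollary}\label{opt}
Fix $\kappa\in(0,1)$ and let $2\le R\le p$ and $a_0>0$. Let the support be
uniformly random, and let the nonzero coefficients be independent copies of
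$\pm a_0R^{\mathsf U}$, with a fair sign and $\mathsf U$ uniform on $[0,1]$.
Assume (A3).
\begin{itemize}
\item[(a)] Suppose that $n\ge p^\kappa$, $\nu\le p^{-\kappa}$,
$\|F-I\|\le p^{-\kappa}$ and $p\ge p_0(\kappa)$. There are an absolute constant
$C_2$ and $c'=c'(\kappa)>0$ such that, if
\[
a_0\ge C_2\la_u,\qquad T\le c'\,\frac{n\log R}{\log p},
\]
then Algorithm~1 returns $\sgn\bd$ in $N=\lceil\log_2(3R)\rceil$ steps with
probability at least $1-C_2/p$. The knots depend only on $a_0$ and $R$.
\item[(b)] Suppose that $\sigma>0$, $a_0\le C_3\la_u$ and $T\le p^{1-\kappa}$. If,
for some design with columns of length $\sqrt n$, some estimator recovers $\Ad$
with probability at least $1/2$, then $T\le C(\kappa,C_3)\,n\log R/\log p$.
\end{itemize}
\end{corollary}

\subsection{Fixed coefficients}

The following statement is deterministic. Its noise condition is the event used
by \citet{snap}, which has probability at least $1-(\pi\log p)^{-1/2}$ under
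Gaussian noise.

\begin{theorem}\label{worst}
Let $(2T-1)\nu<\gamma<1$ and $\mu=(T-1)\nu$. Suppose that
$\|X'\eta/n\|_\infty\le\la_u$, $\la_0\ge\|X'y/n\|_\infty$ and
\[
\la_N\ge\frac{\gamma-\mu}{\gamma-(2T-1)\nu}\cdot\frac{1+\nu}{1-\mu}\,\la_u .
\]
Then, for all choices of $\theta_t\in[0,\la_t]$ and all $1\le t\le N$,
\[
A_t\subseteq\Ad,\qquad
\|\beta^t-\bd\|_\infty\le e_t:=\frac{\gamma\la_t}{\gamma-\mu}+\frac{\la_u}{1-\mu}.
\]
If $|\bd|_{\min}>e_N$, then $\sgn\beta^N=\sgn\bd$ and
$\|\beta^N-\bd\|_\infty\le(\la_u+\theta_N)/(1-\mu)$.
\end{theorem}

For $T\nu\le1/4$ and $\gamma=8/13$, take $\la_N=38\la_u/9$ and
$\theta_t=\la_u/8$. Then $e_N\le76\la_u/9<8.5\la_u$, and the final error is at
most $\frac32\la_u$. The condition $(2T-1)\nu<1$ is the identifiability limit for
fixed signals \citep{cwx}. The proof adapts the continuation argument for
iterative thresholding of \citet{maleki} and \citet{jjl17}; see also
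\citet{jjl15}.

\section{Connections with the LASSO and greedy methods}

For Gaussian designs, sign recovery by the LASSO requires about
$n\ge2T\log(p-T)$ \citep{wain}. Noiseless basis pursuit requires about
$n\ge2T\log(p/n)$ when $p\gg n$ \citep{dt}. Neither requirement is relaxed by
spreading out the magnitudes. For $p=n^b$ with $b>1$, Corollary~\ref{opt}
therefore gains a factor of order $\log R$ over both. The shift makes this
possible. In \eqref{veq} below, an active variable perturbs the others in
proportion to $\theta_t$, and an inactive one in proportion to its own magnitude.
When $\theta_t$ is small, only the variables near the current scale matter.

With $\theta_t=0$, SNAP resembles stagewise orthogonal matching pursuit
\citep{stomp}, although SNAP may also discard variables. It solves $N$ linear
systems, each of size at most $T$. Orthogonal matching pursuit solves $T$ systems,
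and the original analysis of SNAP allows order $TN$.

\section{Concluding remarks}

For generic signals, one Newton step per knot suffices far beyond the range
$T\lesssim1/\nu$, and for log-uniform magnitudes it reaches the optimal order of
sparsity. We have not optimized $c$ and $C_0$. The smoothness in (A2) is used in an
essential way, and Theorem~\ref{main} makes no claim for laws with atoms inside a
band. In this respect our signal model is narrower than that of \citet{cp}. The
proof also uses the fact that each variable has an uncertain status at only one
step, so it does not cover several steps at the same knot.

\appendix
\section*{Appendices}

\section{Background on concentration}

\begin{fact}[\citealp{anari}, Theorem 2(1)]\label{gap}
There is an absolute $c_h>0$ with the following property. Let
$\mathsf m\propto e^h$ be a probability measure on $\{\pm1\}^T$. Suppose that the
Hessian of the multilinear extension of $h$ has operator norm at most $c_h$ at
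every vertex. Then the Glauber dynamics has spectral gap at least $1/(2T)$.
Equivalently,
$\Var_{\mathsf m}f\le2\sum_k\E_{\mathsf m}\Var(f\mid s_i,\ i\ne k)$ for all $f$.
\end{fact}

\begin{fact}[\citealp{cd}, Theorem 3.1]\label{sub}
For $r\in(0,1)$ there is $c_r>0$ with the following property. Let $G$ be the Gram
matrix of $p'$ unit vectors with coherence at most $c_r/\log p'$. Let $E$ be a
uniformly random index set of a fixed size at most $c_rp'/(\|G\|\log p')$. Then
$\P(\|G_{EE}-I\|\ge r)\le216(p')^{-10}$.
\end{fact}

\begin{fact}[\citealp{freedman}]\label{free}
Let $(M_k)$ be a martingale with $M_0=0$, increments bounded by $b$ in absolute
value, and predictable variation at most $v$. Then
$\P(\max_k|M_k|\ge u)\le2\exp\{-u^2/(2v+2bu)\}$.
\end{fact}

\begin{fact}[Chernoff's bound; \citealp{hoeffding}]\label{cher}
Let $Z$ be a sum of variables in $[0,b]$ that are independent, or are sampled
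without replacement from a finite list. Then $\E e^{Z/b}\le e^{(e-1)\E Z/b}$, and
hence $\P(Z>2\E Z+bu)\le e^{-u}$.
\end{fact}

\section{Proofs}

In proving Theorem~\ref{main} we may assume that $p$ exceeds any given absolute
constant. For a set $A$ with $\Sigma_{AA}$ invertible, define
\[
W^A=(I+HD_A)^{-1}H,\qquad \zeta^A=(I+HD_A)^{-1}X'\eta/n .
\]
The matrix $I+HD_A$ is block triangular with diagonal blocks $\Sigma_{AA}$ and $I$.
Block inversion shows that $W^A$ is symmetric and that
\begin{equation}\label{blocks}
\begin{aligned}
W^A_{AA}&=I-\Sigma_{AA}^{-1},& W^A_{A^cA^c}&=\Sigma^A_{A^cA^c}-I,\\
\zeta^A_A&=\Sigma_{AA}^{-1}X_A'\eta/n,& \zeta^A_{A^c}&=X_{A^c}'P_A^\perp\eta/n.
\end{aligned}
\end{equation}
If $Q\cap A=\emptyset$, then $I+HD_{A\cup Q}=(I+HD_A)(I+W^AD_Q)$. Thus, whenever
the inverses exist,
\begin{equation}\label{sweep}
W^{A\cup Q}_{EE}=(I+W^A_{EE}D_Q)^{-1}W^A_{EE}\qquad\text{for }E\supseteq Q.
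\end{equation}
Put $\Ab_t=\bigcup_{l<t}S_l$, $W^t=W^{\Ab_t}$ and $\zeta^t=\zeta^{\Ab_t}$ for
$0\le t\le N+1$.

We need three lemmas. The first two control the matrices $W^t$, and the third
controls the signs after conditioning. In these lemmas, $C$ and the constants in
$O(\cdot)$ are absolute.

\begin{lemma}\label{partial}
Assume (A1) with $C_1$ large enough and $c$ small enough. Let $A$ be a uniformly
random set of a fixed size at most $T$. With probability at least $1-p^{-10}$,
$X_A$ has full column rank and, for all distinct $i,j\notin A$,
\[
|\Sigma^A_{ij}|\le C\bar\nu,\qquad |\Sigma^A_{jj}-1|\le2T/n+C\bar\nu .
\]
\end{lemma}

\begin{proof}
Write $\phi=\|F\|$ and $\tau=\|F-I\|$. Draw $T$ indices one at a time without
replacement, and let $E_r$ contain the first $r$. Define
\[
a_0=1,\qquad a_{r+1}=a_r-\frac{p/n-a_r}{p-r},\qquad
\Delta_r=\max_{i,j\notin E_r}|\Sigma^{E_r}_{ij}-a_r1_{i=j}| .
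\]
For $r\le T\le n/8$ we have $1\ge a_r\ge1-2r/n\ge3/4$. Also $\Delta_0=\nu$.

Suppose that $\Delta_r\le1/4$, and put $Z=\Sigma^{E_r}$. The next index $k$ has
$Z_{kk}\ge1/2$, so full column rank is preserved. Drawing it lowers $Z_{ij}$ by
$Z_{ik}Z_{kj}/Z_{kk}$. For $i,j\notin E_r$ set
$d_{ij}=1_{k\notin\{i,j\}}Z_{ik}Z_{kj}/Z_{kk}$. Since $\sum_kx_kx_k'=pF/n$,
\begin{equation}\label{ward}
\sum_kZ_{ik}Z_{kj}=\frac pn\,x_i'P_{E_r}^\perp FP_{E_r}^\perp x_j
=\frac pn\bigl(Z_{ij}+O(\tau)\bigr),\qquad \sum_kZ_{ik}^2\le\frac{p\phi}n .
\end{equation}
The terms with $k\in E_r$ vanish. For the others,
$1/Z_{kk}=1/a_r+O(\Delta_r)$. By \eqref{ward} and Cauchy--Schwarz, conditionally on
the past,
\begin{align*}
\E d_{ij}&=\frac1{p-r}\Bigl(\sum_{k\notin E_r}\frac{Z_{ik}Z_{kj}}{Z_{kk}}
-(2-1_{i=j})Z_{ij}\Bigr)\\
&=(a_r-a_{r+1})1_{i=j}+O\Bigl(\frac{\tau+\phi\Delta_r}n\Bigr).
\end{align*}
Moreover, $|d_{ij}|\le2\Delta_r^2$ and $\E d_{ij}^2\le8\phi\Delta_r^2/n$.

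Divide time into intervals of length at most
$\ell=\min\{T,\lfloor c_1n/(\phi\log p)\rfloor\}$, where $c_1$ is a small absolute
constant. By (A1), $\ell\ge1$. Suppose that $\Delta_r\le D$ at the start of an
interval, where $D>0$ and $C'T\tau/n\le D\le c_1/\log p$ for a large absolute $C'$.
Stop when $\Delta_r$ first exceeds $2D$. For each pair $(i,j)$, also stop when $i$
or $j$ is drawn. The error terms in $\E d_{ij}$ sum to at most
$C\ell(\tau+2\phi D)/n\le D/2$. The martingale $\sum(d_{ij}-\E d_{ij})$ has
increments at most $16D^2$ and predictable variation at most $32\phi\ell D^2/n$. By
Fact~\ref{free}, its absolute value reaches $D/2$ with probability at most
\[
2\exp\Bigl\{-\frac1{256\phi\ell/n+64D}\Bigr\}\le p^{-13}.
\]
Hence $\Delta_r\le2D$ throughout the interval, except with probability $p^{-11}$.

Start with $D=\nu+C'T\tau/n$; if this is zero, the lemma is trivial. There are
$\lceil T/\ell\rceil\le1+2\phi T\log p/(c_1n)$ intervals. For $C_1\ge2/c_1$, all the
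successive levels are at most $C\bar\nu\le c_1/\log p$, so the argument applies to
each interval. A union bound over at most $p$ intervals finishes the proof.
\end{proof}

\begin{lemma}\label{layers}
Let $\delta,\rho_0\in(0,1/4]$ and $\rho=\rho_0/\sqrt{\log p}$. Assume (A1) with
$c=c(\delta,\rho_0)$ small enough. Condition on the layer to which each $\xi_i$
belongs, and suppose that the layers partition $\Ad$ and have sizes at most $T_*$.
With probability at least $1-C/p$ over $\pi$, $X_{\Ad}$ has full column rank and
\begin{equation}\label{design}
\|W^t_{S_lS_{l'}}\|\le\delta,\qquad \|W^t_{j,S_l\setminus\{j\}}\|\le\rho
\end{equation}
for all $0\le t\le N+1$, $0\le l,l'\le N$ and $1\le j\le p$.
\end{lemma}

\begin{proof}
The rank statement follows from Lemma~\ref{partial}. Let $A,E$ be uniformly random
disjoint sets of fixed sizes $|A|\le T$ and $|E|\le2T_*$. We claim that, with
probability at least $1-Cp^{-10}$,
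\begin{equation}\label{pair}
\|W^A_{EE}\|\le\delta/2,\qquad |W^A_{jj}|\le\delta/4,\qquad
\|W^A_{j,E\setminus\{j\}}\|\le\rho/4\qquad(j\notin A).
\end{equation}
Condition on a set $A$ satisfying Lemma~\ref{partial}. This gives the second bound.
There are at least $p/2$ vectors $P_A^\perp x_j$ with $j\notin A$. After
normalization they have coherence at most $C\bar\nu$, and their Gram matrix has norm
at most $2p\|F\|/n$. By Fact~\ref{sub}, the off-diagonal part of $\Sigma^A_{EE}$ has
norm at most $\delta/4$, except with probability $Cp^{-10}$. This gives the first
bound. By \eqref{ward} and Fact~\ref{cher}, except with probability $p^{-11}$,
\[
\|W^A_{j,E\setminus\{j\}}\|^2\le C\bigl(\|F\|T_*/n+\bar\nu^2\log p\bigr)\le Cc/\log p .
\]
A union bound over $j$ proves \eqref{pair}.

Apply \eqref{pair} with $E=S_l\cup S_{l'}$ and $A=\Ab_t\setminus E$. Then
\eqref{sweep} gives $\|W^t_{EE}\|\le\delta$.

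Next take $E=S_l\setminus\{j\}$ and $A=\Ab_t\setminus(S_l\cup\{j\})$. This pair is the
same for all $j\notin\Ad$. For $j\in\Ad$ we write $j=\pi(i)$ and fix $i$. In both
cases the pair is uniformly distributed. Let $G$ be the restriction of $W^A$ to
$E\cup\{j\}$. Obtain $G_0$ from $G$ by deleting the off-diagonal entries of row and
column $j$. Then $\|G-G_0\|\le\rho/4$, and both matrices have norm at most $1/2$.
With $D$ the projection on $\Ab_t\cap(E\cup\{j\})$, the matrix
\[
(I+GD)^{-1}G-(I+G_0D)^{-1}G_0=(I+GD)^{-1}(G-G_0)(I+DG_0)^{-1}
\]
has norm at most $\rho$. By \eqref{sweep}, the first term on the left is the
restriction of $W^t$. The second has no off-diagonal entries in row $j$. This proves
the row bound. In all, \eqref{pair} was used $O(p^3)$ times.
\end{proof}

\begin{lemma}\label{spin}
There is an absolute $c_*>0$ with the following property. Let
$\psi_1,\dots,\psi_T\in C^4(\R)$ have their first four derivatives bounded by
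$K_0\ge1$, and let $M\in\R^{T\times T}$ satisfy $K_0\|M\|\le c_*$. On $\{\pm1\}^T$ put
\[
\mathsf m(s)\propto e^{h(s)},\qquad h(s)=\sum_i\psi_i\bigl(s_i(Ms)_i\bigr).
\]
Then $\mathsf m(|a's|>u)\le2\exp\{-u^2/(4\|a\|^2)\}$ for all $a\ne0$ and $u>0$.
\end{lemma}

\begin{proof}
Fix $s$, and put $u_i=s_i(Ms)_i$ and $J_{ik}=-2s_iM_{ik}s_k$. We may assume that
$\|J\|=2\|M\|\le1$. A matrix dominated entrywise in absolute value by $J\circ J$ has
absolute row and column sums at most $\|J\|^2$, and hence norm at most $\|J\|^2$. By
Taylor's formula,
\begin{equation}\label{entry}
\bigl\|\bigl(f_i(J_{ik})\bigr)_{i,k}\bigr\|\le3K_0\|J\|
\quad\text{if } f_i(0)=0 \text{ and } |f_i'|,|f_i''|\le2K_0 .
\end{equation}

If the signs in a set $E$ are flipped, the argument of $\psi_i$ becomes
$\pm(u_i+\sum_{k\in E}J_{ik})$, with the minus sign exactly when $i\in E$. For
$k\ne l$, the second difference of $h$ under the flips $k$ and $l$ is therefore
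\begin{equation}\label{second}
\sum_i\int_0^{J_{ik}}\!\!\int_0^{J_{il}}\psi_i''(u_i+v+v')\,dv'\,dv
+f_k(J_{kl})+f_l(J_{lk}).
\end{equation}
Here $f_k(v)=o_k(u_k+J_{kk}+v)-o_k(u_k+J_{kk})$ and $o_k(v)=\psi_k(-v)-\psi_k(v)$.
By \eqref{entry}, the last two terms define matrices of norm at most $3K_0\|J\|$. In
the integrals we use
\[
|\psi_i''(u_i+v+v')-\psi_i''(u_i+v)-\psi_i''(u_i+v')+\psi_i''(u_i)|\le K_0|vv'| .
\]
Put $\Psi_{ik}=\psi_i'(u_i+J_{ik})-\psi_i'(u_i)$. The sum of the integrals is then the
$(k,l)$ entry of
\[
\Psi'J+J'\Psi-J'\diag\bigl(\psi_i''(u_i)\bigr)J+\mathcal R,
\]
where $\mathcal R$ is dominated entrywise by $K_0(J\circ J)'(J\circ J)$. Applying
\eqref{entry} to $\Psi$ shows that this matrix has norm $O(K_0\|M\|)$.

The multilinear Hessian at $s$ has zero diagonal, and its other entries are
\eqref{second} multiplied by $s_ks_l/4$. Deleting a diagonal at most doubles the norm.
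So Fact~\ref{gap} applies when $c_*$ is small. It also applies to $h(s)+v\,a's$ for
every $v\in\R$, since this function has the same Hessian. Consequently the second
derivative of $v\mapsto\log\E_{\mathsf m}e^{v\,a's}$ is at most $2\|a\|^2$. The first
derivative vanishes at zero because $h$ is even. Thus
$\E_{\mathsf m}e^{v\,a's}\le e^{v^2\|a\|^2}$, and Markov's inequality gives the result.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem \ref{main}.}
\begin{proof}
Put $\eps_1=\min(\eps,\gamma\omega)/16$ and $\varsigma=3/C_0$. We choose
$\varsigma\le\gamma\omega/16$ small in terms of $\gamma,\omega,\Lambda$ only. We then
choose $\delta\le\eps_1$ and $\rho_0$ small in terms of all the parameters, and finally
$c$ as in Lemma~\ref{layers}. In this proof, $C$ depends only on $\gamma$ and $\Theta$.

Condition on $\mathcal S$, on the layer of each $\xi_i$, and on an injection $\pi$ for
which the conclusion of Lemma~\ref{layers} holds. On $\Ad$ write $\bd=m\circ s$, with
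magnitudes $m$ and signs $s$. The $m_i$, the $s_i$ and $\eta$ remain independent, and
the signs are fair. Vectors indexed by $\Ad$ are extended by zero when needed. For
such a vector let $\|v\|_*=\sum_l\|v_{S_l}\|$. By \eqref{design},
\begin{equation}\label{mixed}
\|(W^tv)_{S_l}\|\le\delta\|v\|_*,\qquad
\Bigl|\sum_{i\ne j}W^t_{ji}v_i\Bigr|\le\rho\|v\|_* .
\end{equation}

\emph{Step 1: a reference path.}
Let $B_t=\{i:m_i\in I_t\}\subseteq S_t$. Define a reference path by
\eqref{newton}--\eqref{dual}, using the true signs $s$ in \eqref{newton} and the sets
\begin{equation}\label{ref}
A_t=\Ab_t\cup\{i\in B_t:s_iz_i^{t-1}>\la_t\}.
\end{equation}
Set $A_0=\emptyset$ and $\theta_0=0$. Until Step~6, all quantities refer to this path.
Let
\[
U^t=z^t-\bd=H(\bd-\beta^t)+X'\eta/n .
\]
On $A_t$, the Newton equation gives $\bd-\beta^t=\theta_ts-U^t$. Substituting this on
$\Ab_t$ and solving for $U^t$, we obtain
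\begin{equation}\label{veq}
U^t=W^tv^t+\zeta^t,\qquad
v_i^t=\begin{cases}
\theta_ts_i,&i\in\Ab_t,\\
\theta_ts_i-U_i^t,&i\in A_t\setminus\Ab_t,\\
\bd_i,&i\notin A_t .
\end{cases}
\end{equation}

\emph{Step 2: the noise.}
Order $\Ad$ layer by layer, starting with $S_0$, and by index within each layer. Apply
Gram--Schmidt to the $x_i$ in this order to get orthonormal vectors $\hat x_i$. The
variables $g_i=\hat x_i'\eta/\sqrt n$ are independent $N(0,\sigma^2/n)$. Hence
$q=s\circ g$ is independent of $(m,s)$, and $g=q\circ s$.

Let $Q_t=S_t\cup S_{t+1}$, with $S_{N+1}=\emptyset$. By \eqref{blocks},
$\zeta^t_{Q_t}=\Gamma^tg_{Q_t}$, where $\Gamma^t$ is the lower triangular Cholesky
factor of $I+W^t_{Q_tQ_t}$. Since $\|W^t_{Q_tQ_t}\|\le2\delta$, we have
$\|\Gamma^t\|\le\sqrt2$. Its diagonal entries lie in $(0,1]$. If $E$ is the set of
predecessors of $i$ in $Q_t$, the off-diagonal part of row $i$ has squared norm
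\begin{equation}\label{chol}
W^t_{iE}(I+W^t_{EE})^{-1}W^t_{Ei}\le4\rho^2 .
\end{equation}
By \eqref{blocks} and \eqref{design}, $\zeta_j^t$ is a centered Gaussian with variance at
most $(1+\delta)\sigma^2/n$. For $j\notin\Ad$, its variance is at most $\sigma^2/n$.
Since $\varsigma\la_N\ge3\la_u$, the event
\begin{equation}\label{noise}
\|q\|_\infty\le\varsigma\la_N,\qquad \max_{t\le N}\|\zeta^t\|_\infty\le\varsigma\la_N
\end{equation}
has probability at least $1-1/p$.

Let $\mathcal F_t$ be the event that
\begin{equation}\label{good}
\Bigl|\sum_{i\ne j}W^t_{ji}v^t_i\Bigr|\le\eps_1\la_t\quad(j\le p),\qquad
\Bigl|\sum_{i\in Q_t\setminus\{j\}}\Gamma^t_{ji}g_i\Bigr|\le\eps_1\la_t\quad(j\in Q_t).
\end{equation}
Put $\mathcal E_k=\bigcap_{t<k}\mathcal F_t$. The sets $A_t$, the vectors $v^t$ and these
events are functions of $(m,s,q)$. Steps 3--5 prove that
\begin{equation}\label{goal}
\P(\mathcal E_k\setminus\mathcal F_k\mid q)\le8p^{-4}
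\qquad\text{for }0\le k\le N\text{ and }\|q\|_\infty\le\varsigma\la_N .
\end{equation}
Fix such $k$ and $q$. Condition further on $B_1,\dots,B_k$ and on the magnitudes outside
$B=B_1\cup\dots\cup B_k$. For $i\in B_t$ write $t(i)=t$. Then $m_B$ has a density
proportional to $\prod_{i\in B}e^{-V_i(m_i)}$ on the box
$\mathcal B=\prod_{i\in B}I_{t(i)}$.

\emph{Step 3: a linear system with prescribed active sets.}
For $Y\in\mathcal B$, put $Y_i=m_i$ outside $B$, and prescribe the sets
\[
A_0(Y)=\emptyset,\qquad A_t(Y)=\Ab_t\cup\{i\in B_t:Y_i>\la_t\}\quad(1\le t\le k).
\]
For real vectors $a,b$ indexed by $\Ad$, consider \eqref{veq} with these sets and with
$s$, $g$, $\bd$ replaced by $a$, $q\circ a$, $Y\circ b$. Only the coordinates of $U^t$ in
$Q_t$ are needed, and there $\zeta^t_{Q_t}=\Gamma^t(q\circ a)_{Q_t}$. By \eqref{mixed},
the equation for $v^t$ is a contraction in $\|\cdot\|_*$. It has a unique solution, which
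is linear in $(a,b)$. Since $Y_i\le2\la_l$ on $S_l$,
\[
(1-\delta)\frac{\|v^t\|_*}{\la_t}\le\frac{\theta_t}{\la_t}\sqrt{t+1}\,\|a\|
+\sqrt2\,\varsigma\|a_{Q_t}\|+2\sum_{l\ge t}\gamma^{l-t}\|b_{S_l}\| .
\]
By \eqref{tuning} and Young's convolution inequality,
\begin{equation}\label{vbound}
\Bigl(\sum_{t\le k}\|v^t\|_*^2/\la_t^2\Bigr)^{1/2}\le C(\|a\|+\|b\|).
\end{equation}
Set $w_i=U_i^{t(i)-1}/\la_{t(i)}$ on $B$, and $w_i=0$ elsewhere. By \eqref{mixed},
\eqref{vbound} and $\sum_t\|a_{Q_t}\|^2\le2\|a\|^2$,
\[
w=L_1a+L_2b,\qquad \|L_1\|\le C\delta+2\varsigma,\qquad \|L_2\|\le C\delta .
\]

For $i\in B$, define the tent function
$\chi_i(u)=\la_{t(i)}-|u-\la_{t(i)}|/\omega$ on $I_{t(i)}$. Put $\chi_i=0$ for
$i\notin B$. The diagonal matrix $D=\diag(\chi_i(Y_i)/Y_i)$ has entries in $[0,1]$.
Impose the further equation $b=a-Dw$. For small $\delta$ it has a unique solution, given
by
\begin{equation}\label{M}
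w=Ma,\qquad M=(I+L_2D)^{-1}(L_1+L_2),\qquad \|M\|\le C\delta+4\varsigma\le1 .
\end{equation}
The matrix $M$ depends on $Y$ but not on $a$. Each sum in \eqref{good}, for $t\le k$, is
now a linear form in $a$. By \eqref{mixed}, \eqref{chol} and \eqref{vbound},
\begin{equation}\label{forms}
\text{each of these forms has Euclidean norm at most }C\rho\la_t .
\end{equation}

\emph{Step 4: the change of variables.}
Take $a=s\in\{\pm1\}^{\Ad}$. Then $Y\circ b=m(Y,s)\circ s$, where
\begin{equation}\label{change}
m_i(Y,s)=Y_i-\chi_i(Y_i)s_iw_i,\qquad w=Ms .
\end{equation}
Let $\mathcal G_Y$ be the set of $s$ for which the forms satisfy \eqref{good} for every
$t<k$. We claim that $(Y,s)\mapsto(m(Y,s),s)$ is a bijection from
$\{(Y,s):Y\in\mathcal B,\ s\in\mathcal G_Y\}$ onto $\mathcal E_k$. We also claim that,
under this bijection, the system of Step~3 agrees with the reference path through step
$k$.

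For $i\in B_t$ we have $v_i^{t-1}=\bd_i$. Therefore the inequalities \eqref{good} at step
$t-1$ imply
\[
|w_i|\le2\eps_1/\gamma+\delta|\bd_i|/\la_t+\varsigma .
\]
This holds both on the reference path and in the system of Step~3. In the first case
$|\bd_i|\le2\la_t$. In the second, $|\bd_i|\le(2+|w_i|)\la_t$ by \eqref{change}. In either
case it follows that $|w_i|\le\omega/2$.

For a fixed $u$ with $|u|<\omega$, the map $Y_i\mapsto Y_i-u\chi_i(Y_i)$ is an increasing
bijection of $I_t$ that sends $\la_t$ to $\la_t(1-u)$. Hence, when $|w_i|\le\omega/2$ and
$m_i=Y_i-\chi_i(Y_i)s_iw_i$,
\begin{equation}\label{equiv}
Y_i>\la_t\quad\Longleftrightarrow\quad m_i+\la_ts_iw_i>\la_t .
\end{equation}
The right side is the decision rule in \eqref{ref}.

If $s\in\mathcal G_Y$, it follows that $m(Y,s)_B\in\mathcal B$. By \eqref{equiv} and
induction on $t$, the reference path at $(m(Y,s),s)$ has active sets $A_t(Y)$ for
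$t\le k$. So the two systems agree, and this point lies in $\mathcal E_k$. Conversely,
given $(m,s)\in\mathcal E_k$, compute $w$ from the reference path and invert the scalar
bijections to find $Y$. Any preimage must be this $Y$. By \eqref{equiv}, the reference
path has active sets $A_t(Y)$, so it solves the system of Step~3 with $b=s-Dw$. Uniqueness
gives $m=m(Y,s)$ and $s\in\mathcal G_Y$. This proves both claims.

\emph{Step 5: the conditional law of the signs.}
The hyperplanes $Y_i=\la_{t(i)}$ cut $\mathcal B$ into finitely many open cells. On each
cell the sets $A_t(Y)$ are constant, and so are the matrices $L_1$ and
$\tilde L=L_2\diag(Y)^{-1}$. Also $w=L_1s+\tilde L(m\circ s)$. Write
$\chi=(\chi_i(Y_i))_i$. Differentiating \eqref{change} with $s$ fixed gives
\[
\bigl(I+\diag(s)\diag(\chi)\tilde L\diag(s)\bigr)\,dm
=\diag\bigl(1-\chi_i'(Y_i)s_iw_i\bigr)\,dY .
\]
Outside $B$, the rows of the matrix on the left are rows of the identity. The determinant
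of its $B\times B$ block is therefore $\det(I+\diag(\chi)\tilde L)=\det(I+L_2D)$. This is
nonzero and \emph{does not depend on $s$}.

By the change of variables formula, the density of $(Y,s)$ on $\mathcal E_k$ is
proportional to
\[
\frac{1_{s\in\mathcal G_Y}}{|\det(I+L_2D)|}
\prod_{i\in B}e^{-V_i(Y_i-\chi_i(Y_i)s_iw_i)}\bigl(1-\chi_i'(Y_i)s_iw_i\bigr).
\]
Given $Y$ and $\mathcal E_k$, the law of $s$ is thus proportional to
$1_{s\in\mathcal G_Y}\exp\sum_{i\in B}\psi_i(s_i(Ms)_i)$, where
\[
\psi_i(u)=V_i(Y_i)-V_i\bigl(Y_i-u\chi_i(Y_i)\bigr)+\log\bigl(1-u\chi_i'(Y_i)\bigr).
\]
We have $\psi_i(0)=0$, $0\le\chi_i\le\la_{t(i)}$ and $|\chi_i'|=1/\omega$. By (A2), the
first four derivatives of $\psi_i$ on $|u|\le3\omega/4$ are bounded in terms of $\omega$
and $\Lambda$. Multiply $\psi_i$ by a fixed smooth cutoff that equals one on
$|u|\le\omega/2$ and is supported in $|u|<3\omega/4$. This changes nothing on
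$\mathcal G_Y$. It gives functions on $\R$ whose first four derivatives are bounded by some
$K_0=K_0(\omega,\Lambda)\ge1$. Set $\psi_i=0$ outside $B$, and let $\mathsf m_Y$ be the
corresponding measure of Lemma~\ref{spin} on the whole cube.

Choose $\varsigma\le c_*/(8K_0)$, and then $\delta$ small. By \eqref{M}, the lemma applies.
By \eqref{forms}, for small $\rho_0$ each inequality in \eqref{good} with $t\le k$ fails
with $\mathsf m_Y$-probability at most
\[
2\exp\{-\eps_1^2/(C\rho^2)\}\le2p^{-5}.
\]
There are at most $2p$ inequalities for each $t$. Hence
$\mathsf m_Y(\mathcal G_Y)\ge1-4Np^{-4}\ge1/2$. The conditional law of $s$ is
$\mathsf m_Y(\cdot\mid\mathcal G_Y)$, so $\mathcal F_k$ fails with conditional probability
at most $8p^{-4}$. Integrating proves \eqref{goal}.

\emph{Step 6: return to SNAP.}
By \eqref{goal}, the event \eqref{noise} and all of $\mathcal F_0,\dots,\mathcal F_N$ hold
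with probability at least $1-2/p$. Work on this event. By \eqref{veq},
$|v_j^t|\le2\la_t+|U_j^t|$ on $\Ad$, and $v_j^t=0$ elsewhere. Therefore
\[
|U_j^t-\zeta_j^t|\le\eps_1\la_t+\delta(2\la_t+|U_j^t|)
\]
for every $j$. Our choice of constants gives
\begin{equation}\label{final}
\|U^t\|_\infty\le\gamma\omega\la_t/2,\qquad
\|U^t-\zeta^t\|_\infty\le\eps\la_t\qquad(0\le t\le N).
\end{equation}
In particular, $\|z^{t-1}-\bd\|_\infty\le\omega\la_t/2$. So rule \eqref{act} selects every
$j\in\Ab_t$ and no $j$ with $|\bd_j|\le(1-\omega)\la_t$. It agrees with \eqref{ref} on
$B_t$, and every selected $z_j^{t-1}$ has sign $s_j$. By induction, Algorithm~1 coincides
with the reference path. The error on $A_t$ is at most
$\theta_t+\|U^t\|_\infty\le(1+\omega)\la_t$. Outside $A_t$ it is
$|\bd_j|<(1+\omega)\la_t$. Together with Lemma~\ref{layers}, this proves (a).

For (b), the variance bounds of Step~2 show that, except with probability $3\alpha$,
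\[
\max_{j\notin\Ad}|\zeta_j^N|\le r_p,\qquad
\|\zeta^N_{\Ad}\|_\infty\le(1+\eps)r_T,\qquad
\|\zeta^{N+1}_{\Ad}\|_\infty\le(1+\eps)r_T .
\]
By \eqref{final} and the signal condition, thresholding $z^N$ at $r_p+\eps\la_N$ selects
exactly $\Ad$. Hence $\beta^{N+1}$ is the least squares estimator on $\Ad$. By
\eqref{blocks} its error is $\zeta^{N+1}_{\Ad}$, whose sup-norm is at most
$(1+\eps)r_T<|\bd|_{\min}$.
\end{proof}

\medskip\noindent\textbf{Proof of Corollary \ref{opt}.}
\begin{proof}
(a) Take $\gamma=1/2$, $\omega=1/10$, $\Lambda=10$, $\Theta=2$ and any constant shrinkage
$\theta\le\la_N/\sqrt{N+1}$. Consider the three grids with $\la_N=2^{i/3}a_0/3$,
$i=0,1,2$. All their bands are pairwise disjoint, because $11/9<2^{1/3}$. So for one of the
grids neither $a_0$ nor $Ra_0$ lies in a band. On each band of that grid the density is
either zero or proportional to $1/u$. Thus (A2) holds, since $6/0.9^4<10$. Moreover
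$\la_0\ge Ra_0$ and $(1+\omega)\la_N<a_0$. If $C_2\ge3C_0$, then $\la_N\ge C_0\la_u$.

Each layer has a binomial size with mean at most $T\log2/\log R\le c'n/\log p$. By
Fact~\ref{cher}, $\P(\mathcal S)\ge1-1/p$ for large $p$ if we take
$T_*=2c'n/\log p+2\log p$. Finally, $T\le c'n$, $\|F\|\le2$ and
$\bar\nu\le2p^{-\kappa+2C_1c'}$. Since $n\ge p^\kappa$, (A1) holds for small $c'$ and large
$p$. Apply Theorem~\ref{main}(a).

(b) The signs are independent and fair, so $\E\|X\bd\|^2\le nTR^2a_0^2$. By the Gaussian
channel capacity bound, the mutual information between $\Ad$ and $y$ is at most
$\frac n2\log(1+TR^2a_0^2/\sigma^2)$. Also $\log\binom pT\ge\kappa T\log p$. With
$u=T\log(p)/n$, Fano's inequality gives
\[
\kappa u\le\log(1+2C_3^2R^2u)+2\le\log(1+2C_3^2R^2)+\log(1+u)+2 .
\]
Since $R\ge2$, this implies $u\le C(\kappa,C_3)\log R$.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem \ref{worst}.}
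\begin{proof}
Since $\mu<1$, all principal submatrices of $\Sigma_{\Ad\Ad}$ are invertible. Write
$\epsilon_t=\|\beta^t-\bd\|_\infty$. If $\beta^t$ is supported in $\Ad$, the identity
$z^t-\bd=H(\bd-\beta^t)+X'\eta/n$ gives
\[
|z_j^t-\bd_j|\le\mu\epsilon_t+\la_u\quad(j\in\Ad),\qquad
|z_j^t|\le T\nu\epsilon_t+\la_u\quad(j\notin\Ad).
\]
At $t=0$, the first bound yields $\epsilon_0\le(\la_0+\la_u)/(1-\mu)\le e_0$. Assume the
assertions at $t-1$. For $j\notin\Ad$,
\[
|z_j^{t-1}|\le\frac{T\nu\la_t}{\gamma-\mu}+\frac{1+\nu}{1-\mu}\la_u\le\la_t ,
\]
so $A_t\subseteq\Ad$. For $j\in\Ad\setminus A_t$, the error is
$|\bd_j|\le\la_t+\mu e_{t-1}+\la_u=e_t$. For $j\in A_t$ we have
$|z_j^t-\beta_j^t|=\theta_t$. If the largest error occurs at such a $j$, then
\[
\epsilon_t\le(\theta_t+\la_u)/(1-\mu)\le e_t .
\]
This closes the induction. If $|\bd|_{\min}>e_N$, all signs are correct and $A_N=\Ad$. The
last display then applies at $t=N$.
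\end{proof}

\end{document}
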